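# Predicting Conditional Quantiles with an Optimal Number of Classifier Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quanting reduction of Langford, Oliveira and Zadrozny bounds quantile regret by classification regret, but on a mesh of $n$ thresholds it calls the classifier $n$ times per prediction. We prove a bound that is at least as strong, for the same classifiers, using at most $2\ln(n+1)$ expected calls. A variant keeps the original bound with $O(\log n)$ calls on every run. Among reductions whose binary problems are fixed before training, the regret ratio of 1 is optimal, and at that ratio our expected number of calls is exactly optimal. Deterministic prediction with regret ratio $C$ takes $\Theta(n^{1/\lfloor C\rfloor})$ calls.

## 1 Introduction

In quantile regression we observe pairs $(x,y)$ from a distribution $D$ and try to predict, for each $x$, a value below which a fraction $q$ of the conditional distribution lies. Langford, Oliveira and Zadrozny [7] showed that any classification algorithm can be used for this task. Their *Quanting* reduction trains a classifier to say whether the quantile exceeds a threshold $t$, and predicts the average answer over all $t$. Their main result (Lemma 1 of [7]) is that the quantile regret of this prediction is at most the regret of the classifier.

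The average is expensive: resolution $1/n$ costs $n$ classifier calls for every test point. The two obvious shortcuts lose the guarantee. Averaging $m$ independent random thresholds can leave an error of order $m^{-1/2}$ even when the classifier is perfect. Bisection is fragile: if $y$ is always $0$, one wrong answer at the middle threshold makes the quantile regret at least $n/2$ times the classification regret.

We show that the guarantee survives an exponential reduction in the number of calls, and we determine how many calls it needs. Write $H_k=\sum_{i=1}^k 1/i$ and
$$h_n=H_{\lfloor n/2\rfloor}+H_{\lceil n/2\rceil}.$$
For example, $h_{100}<9$ and $h_{1000000}<28$. Our results are as follows.

1. Binary search with uniformly random pivots makes at most $h_n\le 2\ln(n+1)$ expected calls. It satisfies the Quanting bound with a nonnegative term *subtracted* from the right side (Theorem 1). The result of [7] follows as a consequence.

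2. A corrected search keeps the Quanting bound and never makes more than $12\lceil\log_2(n+1)\rceil+1$ calls (Theorem 2).

3. No reduction whose binary problems are fixed before training has regret ratio below 1, and at ratio 1 it needs $h_n$ expected calls. This holds whatever binary questions it asks (Theorem 3). For Quanting classifiers on the whole interval, additive error $\varepsilon$ takes $2\ln(1/\varepsilon)\pm O_q(1)$ calls (Theorem 4).

4. If such a reduction predicts deterministically, then $\Theta(n^{1/\lfloor C\rfloor})$ calls are necessary and sufficient for each fixed ratio $C\ge1$ (Theorem 5).

The use of random pivots is inspired by Ailon and Mohri's reduction from ranking to classification [2]. Section 6 discusses this and other earlier work.

## 2 Basic Details

Fix $0<q<1$ and a distribution $D$ on $X\times[0,1]$. All functions are assumed measurable. The quantile loss is $l_q(y,z)=q(y-z)_++(1-q)(z-y)_+$. Let $F_x(t)=D(y<t\mid x)$. The conditional risk is the convex function
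$$R_x(z)=E[l_q(y,z)\mid x]=R_x(0)+\int_0^z (F_x(t)-q)\,dt, \tag{1}$$
and its minimizers are the conditional $q$-quantiles.

**Definition 1** *(Quantile regret)* For a possibly randomized predictor $Z$, let
$$\operatorname{reg}(Z)=E\big[R_x(Z(x))-\min_z R_x(z)\big].$$
The expectation includes the randomness of $Z$.

### 2.1 The Classification Problem

Quanting draws $t$ uniformly from $[0,1]$ and gives $(x,t)$ the label $I(y\ge t)$. Positive examples have weight $q$ and negative examples have weight $1-q$. Since $R_x(0)=qE[y\mid x]$, a classifier $c_t(x)\in\{0,1\}$ has weighted error
$$e(D,c)=E_x\Big[R_x(0)+\int_0^1(F_x(t)-q)\,c_t(x)\,dt\Big]. \tag{2}$$
As $F_x$ is nondecreasing, (1) and (2) give $\min_c e(D,c)=E_x\min_zR_x(z)$. Put
$$r(c)=e(D,c)-\min_{c'}e(D,c'),\qquad Q(x)=\int_0^1c_t(x)\,dt .$$
The bound of [7] is $\operatorname{reg}(Q)\le r(c)$.

A learned classifier need not be monotone in $t$. We measure its inversions by
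$$V(c)=E_x\iint_{0\le s<t\le1}(1-c_s(x))\,c_t(x)\,D(s\le y<t\mid x)\,ds\,dt\ \ge 0 .$$

The *mesh* is $\{0,1/n,\dots,1\}$, and its *cells* are $\Delta_i=((i-1)/n,\,i/n]$. A *mesh classifier* is constant in $t$ on each cell. For such a classifier, $Q$ is the average of $n$ answers.

## 3 An Algorithm

Training is the same as in [7]. Only prediction changes. Algorithm 1 searches a string of bits as though all its ones preceded all its zeros. Algorithm 2 supplies the bits from the classifier.

---

**Algorithm 1** Pivot-search (bits $b_1,\dots,b_n$)

1. Set $l=0$ and $u=n$.
2. While $l<u$:

   (a) Draw a pivot $j$ uniformly from $\{l+1,\dots,u\}$.

   (b) If $b_j=1$, set $l=j$. Otherwise set $u=j-1$.
3. Return $N=l$.

---

**Algorithm 2** Pivot-Quanting-test (classifier $c$, point $x$, resolution $n$)

1. Let $b_i=c_{t_i}(x)$, with the $t_i$ independent and uniform in $\Delta_i$. Evaluate each $b_i$ only when it is first read.
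2. Return $Z(x)=\text{Pivot-search}(b_1,\dots,b_n)/n$.

---

To see why uniform pivots help, view a move to the right as overwriting the discarded bits by ones, and a move to the left as overwriting them by zeros. Take an inversion: $i<j$ with $b_i=0$ and $b_j=1$. Pivot $j$ turns $b_i$ into a one, and pivot $i$ turns $b_j$ into a zero. These events are equally likely. On average, then, the search moves ones to the left without changing their number, which cannot increase (2).

## 4 Reduction Analysis

We first analyze the search on a fixed string.

**Lemma 1** *(Pivot Inequality)* Let $\varphi:\{0,\dots,n\}\to\mathbb R$ have nondecreasing increments $d_i=\varphi(i)-\varphi(i-1)$. For every bit string, $EN=\sum_i b_i$ and
$$E\varphi(N)\le\varphi(0)+\sum_i b_id_i-\frac1n\sum_{i<j}(1-b_i)b_j(d_j-d_i). \tag{3}$$

*Proof:* Consider the potential $\Phi=\varphi(l)+\sum_{l<i\le u}b_id_i$. A pivot $j$ changes it by
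$$b_j\sum_{l<i<j}(1-b_i)d_i-(1-b_j)\sum_{j<i\le u}b_id_i .$$
Average over $j$ and exchange the names of the indices in the second sum. The expected change is
$$-\frac1{u-l}\sum_{l<i<j\le u}(1-b_i)b_j(d_j-d_i)\le0. \tag{4}$$
The search stops within $n$ steps, at which point $\Phi=\varphi(N)$. Keeping the contribution of the first step and dropping the others gives (3). For $\varphi(i)=i$, expression (4) is zero, so $EN=\sum_ib_i$. ∎

**Lemma 2** *(Number of Calls)* On any string with $k$ ones and $k'$ zeros, the expected number of bits read is at most $H_k+H_{k'}$. If $k+k'=n$, this is at most $h_n\le2\ln(n+1)$.

*Proof:* We use induction on $k+k'$; the empty string needs no reads. Pivoting on a one that has $i$ ones to its right leaves $i$ ones and at most $k'$ zeros. Each value $0\le i<k$ occurs once. Zeros behave symmetrically. The expected number of reads is therefore at most
$$1+\frac{\sum_{i=0}^{k-1}(H_i+H_{k'})+\sum_{i=0}^{k'-1}(H_k+H_i)}{k+k'}=H_k+H_{k'},$$
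using $\sum_{i=0}^{k-1}H_i=kH_k-k$. By concavity the maximum over $k+k'=n$ is $h_n$. Finally, $1/i\le\ln\frac{2i+1}{2i-1}$ gives $H_k\le\ln(2k+1)$, and $(2k+1)(2k'+1)\le(n+1)^2$. ∎

**Theorem 1** *(Logarithmic Regret Transform)* For all $D$, $c$ and $n$, Algorithm 2 makes at most $h_n$ expected calls at each $x$, satisfies $E[Z(x)\mid x]=Q(x)$, and has
$$\operatorname{reg}(Q)\le\operatorname{reg}(Z)\le r(c)-V(c)+\frac1{4n}.$$
For mesh classifiers the term $1/(4n)$ can be omitted.

*Proof:* Fix $x$ and drop it from the notation. The bits are independent, with $Eb_i=n\int_{\Delta_i}c_t\,dt$. Lemma 2 bounds the calls, and Lemma 1 gives $EZ=Q$. The first inequality is then Jensen's.

For a function $f$ on $[0,1]$, define
$$G(f)=\int_0^1(f(t)-q)c_t\,dt-\iint_{s<t}(1-c_s)c_t\,(f(t)-f(s))\,ds\,dt .$$
By (2), the expectation over $x$ of $R(0)+G(F)$ is $e(D,c)-V(c)$.

Let $\bar F$ be obtained by averaging $F$ over each cell. Apply (3) to $\varphi(i)=R(i/n)$, for which $d_i$ is the value of $(\bar F-q)/n$ on $\Delta_i$. Averaging over the independent bits gives
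$$ER(Z)\le R(0)+G(\bar F).$$
Collecting the coefficient of $f(t)$ in $G$, we have $G(\bar F)-G(F)=\int_0^1\kappa\,(\bar F-F)\,dt$, where
$$\kappa(t)=c_t\Big(1-\int_0^t(1-c_s)\,ds\Big)+(1-c_t)\int_t^1c_s\,ds\ \in[0,1].$$
For a mesh classifier, $\kappa$ is constant on each cell and this difference is zero.

In general the difference is at most $\int(\bar F-F)_+=\frac12\int|\bar F-F|$. A random variable confined to an interval of length $\omega$ has mean absolute deviation at most $\omega/2$. Hence the difference is at most
$$\frac1{4n}\sum_i\big(F(i/n)-F((i-1)/n)\big)\le\frac1{4n}.$$
Average over $x$ and subtract $E_x\min_zR_x(z)=\min_{c'}e(D,c')$. ∎

Letting $n\to\infty$ gives $\operatorname{reg}(Q)\le r(c)-V(c)$ for every classifier, which contains the bound of [7]. The theorem also carries over to unweighted classification, by rejection sampling [10].

**Corollary 1** *(Unweighted Classification)* Keep each training example with probability equal to its weight. Let $\tilde r(c)$ be the zero-one regret on the resulting distribution, and let $W=E[qy+(1-q)(1-y)]\le\max(q,1-q)$. Then Theorem 1 holds with $W\tilde r(c)$ in place of $r(c)$.

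*Proof:* An example is kept with probability $W$. Every classifier therefore has error $e(D,c)/W$ on the kept examples, and $r(c)=W\tilde r(c)$. ∎

The search never uses $q$, and the same argument covers every convex ordinal loss.

**Corollary 2** *(Convex Losses)* Let $\ell(y,\cdot)$ be a bounded loss that is convex on $\{0,\dots,n\}$. Give binary problem $i$ the label $I(\ell(y,i)<\ell(y,i-1))$ and the weight $|\ell(y,i)-\ell(y,i-1)|$. Pivot-search on the $n$ classifiers has $\ell$-regret at most the sum of their weighted regrets.

*Proof:* Let $\varphi(i)=E[\ell(y,i)\mid x]$. At $x$, the weighted regrets sum to
$$\sum_ib_id_i-\sum_i\min(d_i,0)=\varphi(0)+\sum_ib_id_i-\min\varphi .$$
Now apply (3). ∎

### 4.1 A Bound on Every Run

An unlucky search may read many bits. Switching to bisection after $O(\log n)$ steps prevents this, but it introduces a small bias, and thus an additive error. We remove the bias exactly by estimating it with a second search that favors unlucky pivots.

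Let $n\ge2$, $L=\lceil\log_2(n+1)\rceil$ and $m=5L$. Given $U_1,\dots,U_m\in(0,1)$, a *capped run* performs up to $m$ steps of Algorithm 1, using the pivot $l+\lceil U_i(u-l)\rceil$ in step $i$. It records the pair $(l,u)$ reached. It then finishes with midpoint pivots, which takes at most $L$ further steps and gives an output $Y$.

Put $\rho(s)=\max(s,1-s)$, and let $p(s)=\rho(s)^7/\nu$ with $\nu=255/1024$. This is a probability density on $(0,1)$.

---

**Algorithm 3** Capped-search (bits $b_1,\dots,b_n$)

1. Make a capped run with independent uniform $U_i$, obtaining $(l,u,Y)$. Let $T$ be its first pivot.
2. Independently, make a capped run with independent $\tilde U_i\sim p$, obtaining $(\tilde l,\tilde u,\tilde Y)$. Set $w=\prod_{i=1}^m p(\tilde U_i)^{-1}$.
3. Independently draw $K$ uniformly from $\{1,\dots,n\}$, and set
$$\sigma=\begin{cases}+1&\text{if }\tilde Y<K\le\tilde u,\ b_K=1,\ T=\tilde Y+1,\\-1&\text{if }\tilde l<K\le\tilde Y,\ b_K=0,\ T=\tilde Y,\\0&\text{otherwise.}\end{cases}$$
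4. Return $N'=Y+n^2w\sigma$.

---

**Theorem 2** *(Worst-Case Regret Transform)* Use Capped-search in Algorithm 2. The resulting predictor $Z'$ always makes at most $12\lceil\log_2(n+1)\rceil+1$ calls. For all $D$ and $c$, it satisfies $E[Z'(x)\mid x]=Q(x)$ and
$$\operatorname{reg}(Z')\le r(c)+\frac1{4n}.$$
For mesh classifiers the term $1/(4n)$ can be omitted.

*Proof:* The number of calls is at most $2(m+L)+1=12L+1$. Fix the bits and let $k=\sum_ib_i$.

*The correction is small.* Step $i$ of the second run multiplies the length of its window by at most $\rho(\tilde U_i)$. If $\tilde l<\tilde u$, then $n\prod_i\rho(\tilde U_i)\ge1$, and so
$$w\le\nu^mn^7\le4^{-5L}n^7\le n^{-3}.$$
Since $w$ is the likelihood ratio between the two runs, $\Pr(l<u)=E[wI(\tilde l<\tilde u)]\le n^{-3}$. The event $\sigma\ne0$ requires $\tilde l<\tilde u$. Given the second run and $K$, it also requires one particular value of the uniform variable $T$. Hence
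$$|n^2w\sigma|\le1,\qquad E|n^2w\sigma|\le n^{-2}.$$
Finishing the first run with uniform pivots would give an output $N$ distributed as in Algorithm 1, with $N=Y$ unless $l<u$. Therefore
$$E|N'-N|\le2n^{-2}\le1/n. \tag{5}$$

*The output is unbiased.* Averaging over $K$ and $T$, and then changing measure, gives
$$E[n^2w\sigma]=E\Big[w\Big(\tilde l+\sum_{\tilde l<i\le\tilde u}b_i-\tilde Y\Big)\Big]=E\Big[l+\sum_{l<i\le u}b_i-Y\Big]=k-EY .$$
The last equality is (4) with $\varphi(i)=i$. Thus $EN'=k$.

*The output stays in range.* Let $z_-$ be the number of leading ones, and let $z_+$ be the position of the last one (zero if there is none). With the conventions $b_0=1$ and $b_{n+1}=0$, every capped run ends with $b_Y=1$ and $b_{Y+1}=0$. So $z_-\le Y\le z_+$.

If $\sigma=1$, then $b_T=b_{\tilde Y+1}=0$, and hence $Y\le\tilde Y<K\le z_+$. If $\sigma=-1$, then $b_T=b_{\tilde Y}=1$, and hence $Y\ge\tilde Y\ge K>z_-$. The correction has size at most 1, so $z_-\le N'\le z_+$ in every case.

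*Convex functions.* We claim that for every integer $0<s<n$,
$$E(N'-s)_+\le\sum_{i>s}b_i. \tag{6}$$
If $s\ge z_+$, both sides vanish. If $s\le z_-$, both equal $k-s$. Otherwise, apply (3) to $\varphi(z)=(z-s)_+$. The inversion $(z_-+1,z_+)$ contributes $1/n$ to the subtracted term, so $E(N-s)_+\le\sum_{i>s}b_i-1/n$. Together with (5), this proves (6).

A convex function $\varphi$ on $[0,n]$ lies below its linear interpolant
$$\varphi(0)+d_1z+\sum_{s=1}^{n-1}(d_{s+1}-d_s)(z-s)_+ .$$
Unbiasedness and (6) give $E\varphi(N')\le\varphi(0)+\sum_ib_id_i$. The proof of Theorem 1 now applies to $\varphi(z)=R(z/n)$, with the double integral removed from $G$ and with $\kappa(t)=c_t$. ∎

## 5 Optimality

Could different binary questions give a smaller regret or a faster prediction? We answer this for the following class of reductions.

**Definition 2** *(One-pass reduction)* For labels on the mesh, a one-pass reduction has a finite set $J$ of questions, probabilities $\mu_j>0$ summing to 1, and real functions $g_j$ on the mesh with $|g_j|\le\max(q,1-q)$. From $(x,y)$ it draws $j\sim\mu$ and gives $(x,j)$ the label $I(g_j(y)>0)$ and the weight $|g_j(y)|$.

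Its *decoder* reads answers $c_j(x)$, possibly adaptively and at random, and returns a real number $Z$. It has no other access to $D$. The reduction has *ratio* $C$ if $\operatorname{reg}(Z)\le Cr(c)$ for every $c$ and every $D$ with labels on the mesh, where $r(c)$ is the weighted regret on this binary problem.

The bound on $|g_j|$ only fixes the scale of the weights, and it is the largest weight that Quanting uses. Quanting itself has $\mu_i=1/n$ and $g_i(y)=I(y\ge i/n)-(1-q)$. Reductions that build later training sets from earlier classifiers are outside the definition, and we claim no lower bound for them.

A single feature point suffices below, so we omit $x$. If the label has law $P$, then $r(c)$ is the sum of $\mu_j|E_Pg_j|$ over the answers that disagree with the sign of $E_Pg_j$. Negating a question together with its answer changes nothing, so assume $g_j(1)\ge0$. Put $\lambda_j=g_j(1)/q$, $v_j=\mu_j\lambda_j$ and $v(S)=\sum_{j\in S}v_j$.

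For mesh points $\alpha<\beta$, let $J(\alpha,\beta)$ consist of the questions with $\lambda_j>0$ and
$$g_j(y)=-(1-q)\lambda_j\ \text{ for all }y\le\alpha,\qquad g_j(y)=q\lambda_j\ \text{ for all }y\ge\beta .$$
These questions have $\lambda_j\le1$, so $v_j\le\mu_j$. Intervals with disjoint interiors give disjoint sets $J(\alpha,\beta)$.

**Lemma 3** *(Isolating an Interval)* In a reduction with ratio $C$, the answers outside $J(\alpha,\beta)$ can be fixed so that, for every choice of the remaining answers,
$$E(\beta-Z)_+\le C\sum_{j\in J(\alpha,\beta)}v_j(1-c_j),\qquad E(Z-\alpha)_+\le C\sum_{j\in J(\alpha,\beta)}v_jc_j. \tag{7}$$

*Proof:* Let $P^-$ and $P^+$ be laws on the mesh points of $[0,\alpha]$ and $[\beta,1]$, respectively, and put
$$P_\gamma=(q-\gamma)P^-+(1-q+\gamma)P^+ .$$
The quantity $E_{P_0}g_j$ is affine in $(P^-,P^+)$. It vanishes identically exactly when $qg_j(y)+(1-q)g_j(y')=0$ for all $y\le\alpha$ and $y'\ge\beta$. In that case either $j\in J(\alpha,\beta)$, or $g_j$ is zero at all these points and contributes no regret.

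The zero sets of finitely many nonzero affine functions cannot cover a convex set. We can therefore choose $(P^-,P^+)$ so that $E_{P_0}g_j\ne0$ for all the other questions. Answer those according to these signs. The answers remain optimal for $P_\gamma$ when $|\gamma|$ is small.

For $j\in J(\alpha,\beta)$ we have $E_{P_\gamma}g_j=\gamma\lambda_j$. For small $\gamma>0$ this gives $r(c)=\gamma\sum_{j\in J(\alpha,\beta)}v_j(1-c_j)$. Moreover $F(t)-q\le-\gamma$ for $t\le\beta$, so $\operatorname{reg}(Z)\ge\gamma E(\beta-Z)_+$ by (1). This proves the first inequality. The second follows in the same way from small $\gamma<0$, for which $F(t)-q\ge|\gamma|$ when $t>\alpha$. ∎

**Theorem 3** *(Exact Optimality)* Every one-pass reduction has ratio at least 1. If its ratio is 1, then for each $0\le k\le n$ it makes at least $H_k+H_{n-k}$ expected calls when $y=k/n$ and all answers are correct. In particular, the value $h_n$ in Theorem 1 cannot be lowered.

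*Proof:* Let $J_i=J((i-1)/n,\,i/n)$. Adding the two inequalities in (7) gives $1/n\le Cv(J_i)$. The sets $J_i$ are disjoint and $v_j\le\mu_j$ on them, so $C\ge1$.

If $C=1$, equality holds throughout. The $J_i$ then partition $J$, each has probability $1/n$, and every $\lambda_j$ equals 1. In other words, $J_i$ consists of copies of the $i$th Quanting question.

Let $c^k$ answer one exactly on $J_1\cup\dots\cup J_k$. For $1\le i\le n-k$, take $\alpha=k/n$ and $\beta=(k+i)/n$, so that $J(\alpha,\beta)=J_{k+1}\cup\dots\cup J_{k+i}$. The answers fixed in the proof of Lemma 3 are ones to the left of this interval and zeros to its right, and so they agree with $c^k$. By (7), the output on $c^k$ is almost surely at most $\alpha$.

Let $\pi_i$ be the probability that the run on $c^k$ reads a question in $J_{k+i}$. Change all answers in $J_{k+i}$ to one. With probability $1-\pi_i$ the output is unaffected, so (7) gives
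$$(1-\pi_i)\frac in\le E(\beta-Z)_+\le\frac{i-1}n .$$
Thus $\pi_i\ge1/i$. Symmetrically, the run on $c^k$ reads a question in $J_{k+1-i}$ with probability at least $1/i$, for $1\le i\le k$. Summing these probabilities proves the claim. ∎

For Quanting classifiers on the whole interval, Theorem 1 with $n=\lceil1/(4\varepsilon)\rceil$ gives additive error $\varepsilon\le1$ with $2\ln(1/\varepsilon)+O(1)$ expected calls. This too is optimal, up to an additive constant depending on $q$.

**Theorem 4** *(Optimality with Additive Error)* Suppose a decoder for Quanting classifiers satisfies $\operatorname{reg}(Z)\le r(c)+\varepsilon$ for all $D$ and $c$, where $\varepsilon>0$. Let $\delta=\varepsilon/\min(q,1-q)$. On the classifier $c_t=I(t\le1/2)$, it makes at least $2\ln(1/\delta)-12$ expected calls.

*Proof:* Let $Z_0$ be the output on this classifier. Taking $y=1/2$ shows that $E(Z_0-1/2)_+\le\delta$.

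Put $a_i=i^2\delta$ and $M=\lfloor(2\delta)^{-1/2}\rfloor$. For $1\le i\le M$, let $\pi_i$ be the probability that this run reads a threshold in $(1/2+a_{i-1},\,1/2+a_i]$. Change the answers on that interval to one, and let $Z_i$ be the new output. Taking $y=1/2+a_i$ gives $r(c)=qa_{i-1}$ for the changed classifier. With shared randomness, $Z_i=Z_0$ unless the interval is read. Therefore
$$(1-\pi_i)a_i-\delta\le E(1/2+a_i-Z_i)_+\le a_{i-1}+\delta .$$
It follows that $\pi_i\ge(2i-3)/i^2$, and
$$\sum_{i=1}^M\pi_i\ge2\ln(M+1)-5\ge\ln(1/\delta)-6 .$$
The symmetric argument gives the same bound for calls at thresholds $t\le1/2$. ∎

Finally, randomness is needed even when any constant ratio is acceptable.

**Theorem 5** *(Deterministic Decoders)* Let $h\ge1$ be an integer.

(a) If a one-pass reduction has ratio $C<h+1$ and a deterministic decoder making at most $m$ calls, then
$$m\ge\frac{h+1-C}{2h}\,(n^{1/h}-2).$$

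(b) Some one-pass reduction has ratio $h$ and a deterministic decoder making at most $h(n+1)^{1/h}$ calls.

Thus the optimal number of calls is $\Theta(n^{1/\lfloor C\rfloor})$ for each fixed $C\ge1$.

*Proof:* (a) Fix mesh points $\alpha<\beta$. Use the outside answers of Lemma 3 and answer zero on $J(\alpha,\beta)$. Then $Z\le\alpha$. Let $S(\alpha,\beta)$ be the set of questions in $J(\alpha,\beta)$ that are read. Changing all the unread answers in $J(\alpha,\beta)$ to one does not change $Z$, so (7) gives
$$v(S(\alpha,\beta))\ge(\beta-\alpha)/C,\qquad |S(\alpha,\beta)|\le m. \tag{8}$$

Let $B=\lfloor n^{1/h}\rfloor$. We may assume $B\ge2$. For each level $i=0,\dots,h$, divide $[0,1]$ at mesh points into $B^i$ intervals of length at most $2B^{-i}$, and collect their sets $S(\alpha,\beta)$. Level 0 collects $v$-weight at least $1/C$.

At most $mB^i/(B-1)$ questions are collected before level $i$. Each belongs to $J(\alpha,\beta)$ for at most one interval of level $i$, and the intervals affected in this way have total length at most $2m/(B-1)$. By (8), the other intervals supply new questions of weight at least $(1-2m/(B-1))/C$. The total weight collected is at most 1, so
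$$C\ge1+h\Big(1-\frac{2m}{B-1}\Big).$$
Rearranging proves (a).

(b) Let $B=\lceil(n+1)^{1/h}\rceil$. For each $s\in\{1,B,\dots,B^{h-1}\}$ and each multiple $t$ of $s$ in $\{1,\dots,n\}$, include a copy of Quanting question $t$ with mass $s/n$. The total mass $A$ is at most $h$, and dividing by it gives $\mu$. Put $\varphi(t)=R(t/n)$, with increments $d_t$. A wrong answer to this copy contributes $s|d_t|$ to $Ar(c)$.

The decoder starts with $a=0$ and takes $s=B^{h-1},\dots,1$ in turn. Its current block is $\{a,\dots,a+Bs-1\}\cap\{0,\dots,n\}$. The points $t_i=a+is$ in the block divide it into sub-blocks, with sub-block $i$ starting at $t_i$. The decoder reads the copies of spacing $s$ at the points $t_i$ with $i\ge1$. If it finds $k$ ones, it moves to sub-block $k$ by setting $a=t_k$. It finally returns $a/n$, after at most $h(B-1)$ calls.

Consider one stage. Let $\theta$ minimize $\varphi$ on the block, and suppose it lies in sub-block $k_0$. Within the block the increments are nondecreasing, nonpositive up to $\theta$, and nonnegative after it.

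If $k>k_0$, then
$$\varphi(t_k)-\varphi(\theta)\le s\sum_{k_0<i\le k}d_{t_i}.$$
At least $k-k_0$ questions with $i>k_0$ were answered one. By monotonicity, they contribute at least this amount to $Ar(c)$.

If $k<k_0$, then
$$\varphi(t_{k+1}-1)-\varphi(\theta)\le s\sum_{k<i\le k_0}|d_{t_i}| .$$
At least $k_0-k$ questions with $i\le k_0$ were answered zero, and again they contribute at least this amount.

So at each stage, the minimum of $\varphi$ over the block rises by at most that stage's contribution to $Ar(c)$. Summing over the stages, and averaging over $x$, gives $\operatorname{reg}(Z)\le Ar(c)\le hr(c)$. ∎

## 6 Related Work

The training procedure and identities (1) and (2) come from [7]. Lin and Li [8] proved error and regret bounds for a threshold reduction from cost-sensitive ordinal ranking, and Corollary 2 uses their weights. Both papers predict by adding up all the answers. The observation that sorting a nonmonotone estimate improves it also underlies the rearrangement method of Chernozhukov, Fernández-Val and Galichon [6]. The term $V(c)$ is a gain of that kind, obtained here without reading most of the answers.

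The filter tree of Beygelzimer, Langford and Ravikumar [5] predicts in logarithmic time for general costs, and Majzoubi et al. [9] use tree policies for continuous actions. A filter tree is trained level by level, on problems that depend on earlier classifiers. Its regret bound multiplies the average binary regret by the total importance weight of the nodes. For a balanced tree on the mesh, that weight can be of order $\log n$. The constant ratio proved in [5] for error-correcting tournaments concerns multiclass zero-one loss.

The closest idea is due to Ailon and Mohri [2], building on Ailon, Charikar and Newman [1]. They replace vote counting by QuickSort in a reduction from ranking, obtain ratio 1 for bipartite ranking, and show that deterministic reductions cannot match it. Our pairing of the two pivots of an inversion is analogous to their accounting over triples.

Randomized search with adversarially wrong comparisons has been studied by Bai and Coester [3] and by Benomar and Coester [4]. The latter draw pivots from the middle half of the interval, and bound the expected *logarithm* of the displacement by a constant times the logarithm of the number of wrong answers. The regret transform requires control of every convex loss with constant exactly 1, which is what Lemma 1 and Theorem 2 provide. On sorted strings, $H_k+H_{n-k}$ is the classical expected depth of a leaf in a random binary search tree.

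## 7 Conclusion

The Quanting guarantee does not require evaluating every threshold. With training unchanged, it holds with $h_n$ expected calls, or with $O(\log n)$ calls on every run. Among one-pass reductions, ratio 1 is the best possible and forces the threshold questions of Quanting. At that ratio, uniform pivots use the fewest expected calls in the worst case.
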